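# A Short Proof of the Error Bounds for Stochastic Quasi-Newton Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian Approximated MCMC (HAMCMC) is a stochastic gradient Langevin sampler preconditioned by L-BFGS. Its main theorem bounds the bias and the mean squared error (MSE) of weighted sample averages. We derive both bounds together from the first-order Taylor formula, one Gaussian integration by parts and one martingale. The proof needs no Markov property, diffusion process or earlier convergence theorem, and it removes one term from the MSE bound. We assume a relaxed form of the usual Poisson equation hypothesis and verify it for linear Gaussian models. A counterexample shows that solving a separate Poisson equation at each iteration would not suffice.

## 1. Introduction

Stochastic gradient Langevin dynamics (SGLD) approximates posterior expectations from small subsamples of the data (Welling & Teh, 2011). Preconditioning helps on badly scaled targets, but a preconditioner that depends on the current state requires a correction to the drift. Building on Zhang & Sutton (2011), Şimşekli, Badeau, Cemgil & Richard (2016) proposed HAMCMC, which interleaves $M$ chains and preconditions each one using the others. Their Theorem 1 bounds the bias and MSE of the sampler. As they describe it, their proof lifts the samples to a Markov chain on $\mathbb R^{D(2M-1)}$, writes its kernel as a composition of $M$ preconditioned SGLD kernels, and uses a framework similar to that of Chen, Ding & Carin (2015).

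Analyses of this kind turn a sample average into a telescoping sum through a Poisson equation (Lamberton & Pagès, 2002; Mattingly et al., 2010). For SGLD, Vollmer et al. (2016) expand the solution to fourth order and estimate the resulting sums separately. Chen et al. (2015) expand Kolmogorov operators instead, and Li et al. (2016) adapt their argument to a diagonal preconditioner. More recently, Lu et al. (2025) use a discrete Poisson equation for underdamped samplers. This leaves one martingale and two error terms, and requires a comparison with the exact diffusion.

We keep the telescoping and martingale idea of these works and shorten the rest in three ways: (i) conditioning on the past replaces the analysis of the lifted kernel; (ii) Gaussian integration by parts (Stein, 1981) replaces the higher-order expansions; and (iii) the gradient noise and the injected noise are never separated, so one identity gives both bounds. The entire proof is in Section 3.3.

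One limitation should be stated. The original hypotheses are listed in a supplement that was not available to us, so we cannot certify that ours match them exactly. We take ours from the framework that the paper names, state explicitly the regularity needed for uniform remainders, and weaken the Poisson equation. Because the preconditioner changes at every iteration, that equation can be read in three ways, and we settle each:

- With one solution for all iterations, the bounds hold (Section 3.3).
- With a solution for the joint dynamics of the $M$ chains and a smooth preconditioner, the bounds hold (Section 4.2).
- With only a separate solution for each iteration, the bounds can fail (Section 3.1).

## 2. Preliminaries

Let $\pi\propto e^{-U}$ be the posterior on $\mathbb R^D$, and let $\nabla\tilde U_\Omega$ be the unbiased estimate of $\nabla U$ computed on a random subsample $\Omega$. For a test function $h$, put $\bar h=\int h\,d\pi$ and $f=h-\bar h$. Write $A:B=\operatorname{tr}(A^\top B)$ and
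$$\mathcal L_H\psi=H:\nabla^2\psi-\nabla U^\top H\nabla\psi .$$

### 2.1 Hessian Approximated MCMC

Fix $M\ge2$ and initial points $\theta_0,\dots,\theta_{2M}$. For $t>2M$, the sampler sets
$$\theta_t=\theta_{t-M}-\epsilon_tH_tg_t+\eta_t,\qquad g_t=\nabla\tilde U_{\Omega_t}(\theta_{t-M}),\qquad \eta_t=\sqrt{2\epsilon_t}\,S_tz_t, \tag{1}$$
where $S_tS_t^\top=H_t$. The subsamples $\Omega_t$ and the vectors $z_t\sim\mathcal N(0,I)$ are drawn independently. The matrix $H_t$ is obtained from $\gamma I$, with $\gamma>0$, by applying
$$H\leftarrow\Big(I-\frac{sy^\top}{y^\top s}\Big)H\Big(I-\frac{ys^\top}{y^\top s}\Big)+\frac{ss^\top}{y^\top s} \tag{2}$$
once for each of the $M-1$ stored pairs
$$s_\tau=\theta_\tau-\theta_{\tau-M},\qquad y_\tau=\nabla\tilde U_{\Omega_\tau}(\theta_\tau)-\nabla\tilde U_{\Omega_\tau}(\theta_{\tau-M})+\lambda s_\tau,\qquad t-M<\tau<t.$$
Here $\lambda\ge0$, and the initial displacements are nonzero. We write $\mathbb E_t$ for expectation given the history up to time $t$. The proof of Theorem 1 does not use Eq. 2, only that $H_t$ and $S_t$ are known at time $t-1$.

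Let $[t]\in\{1,\dots,M\}$ be the residue of $t$ modulo $M$. Store the last $M$ samples in $X_t\in(\mathbb R^D)^M$, with $\theta_\tau$ in block $[\tau]$. Iteration $t$ changes only block $[t]$, and $\mathcal L_t$ denotes $\mathcal L_{H_t}$ acting on that block.

### 2.2 Growth Notation

For random quantities, $Z_t=\mathcal O(\alpha_t)$ means $\|Z_t\|_{L^p}\le C_p\alpha_t$ for every finite $p$, with $C_p$ independent of $t$. Such bounds can be added, multiplied and conditioned, by the inequalities of Minkowski, Hölder and Jensen.

Following Chen et al. (2015), fix a function $\mathcal V\ge1$ with
$$\mathcal V(r\theta+(1-r)\theta')\le C\big(\mathcal V(\theta)+\mathcal V(\theta')\big),\qquad 0\le r\le1. \tag{3}$$
On tuples, $\mathcal V$ is summed over the blocks. A function is in $C^k_{\mathcal V}$ if it is $C^k$ and its derivatives of orders $0,\dots,k$ are bounded by a multiple of a fixed power of $\mathcal V$. For random functions indexed by $t$, the multiple may be any $\mathcal O(1)$ random variable.

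## 3. Error Bounds for Stochastic Quasi-Newton LMC

We first show that the most direct adaptation of the SGLD hypothesis is insufficient. We then state our conditions and prove the bounds.

### 3.1 A Naïve Hypothesis

For every fixed $H$, the dynamics generated by $\mathcal L_H$ preserve $\pi$. One might therefore assume only that each equation $\mathcal L_{H_t}\psi_t=f$ has a well-behaved solution.

**Proposition 1.** Run HAMCMC with exact gradients, $D=M=2$, $\gamma=4$ and $\lambda=0$, and with step sizes satisfying $\epsilon_t\downarrow0$ and $\sum\epsilon_t=\infty$. Take
$$U(x)=\tfrac12|x|^2+\delta\sin x_1,\qquad h=\partial_1U,\qquad 0<\delta\le\tfrac12,$$
so that $\bar h=0$. Then $\theta_t$, $H_t$ and $H_t^{-1}$ are $\mathcal O(1)$, and the linear function $\psi_t(x)=-e_1^\top H_t^{-1}x$ solves $\mathcal L_{H_t}\psi_t=f$. Nevertheless, every limit point of $\sum_{t\le T}\epsilon_t\mathbb Eh(\theta_t)\big/\sum_{t\le T}\epsilon_t$ equals
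$$\tfrac3{16}e^{-1/2}\,\delta+o(\delta)\qquad(\delta\to0).$$
In particular, the bias does not vanish when $\delta$ is small.

The proof is in Appendix B and is not needed for Theorem 1. Although $\theta_{t-M}$ is not an argument of $H_t$, the curvature near it shapes the directions in which the other chain moves, and these directions enter $H_t$. Rensmeyer & Niggemann (2024) identified a related hidden dependence in preconditioners based on moving averages.

### 3.2 Conditions

**Condition 1.** The step sizes are positive and nonincreasing.

**Condition 2.** We have $h,\nabla U\in C^2_{\mathcal V}$, and $\mathcal V(\theta_t)$, $H_t$ and $g_t$ are $\mathcal O(1)$.

**Condition 3.** There is a deterministic $\Psi\in C^3_{\mathcal V}$ on $(\mathbb R^D)^M$, with $\mathcal L_t\Psi\in C^2_{\mathcal V}$, whose Poisson residual
$$\rho_t=\mathcal L_t\Psi(X_{t-1})-f(\theta_{t-M})$$
is zero or, more generally, satisfies
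$$\rho_t=c_{t-1}-\mathbb E_{t-1}c_t+\mathcal O(\epsilon_t) \tag{4}$$
for some adapted sequence $c_t=\mathcal O(1)$.

Assumption 1 of Chen et al. (2015) asks for one Poisson solution $\psi\in C^3_{\mathcal V}$, together with Eq. 3 and moment bounds on $\mathcal V(\theta_t)$. Transcribed to HAMCMC, the equation is $\mathcal L_{H_t}\psi=f$ for all $t$. This gives Condition 3 at once, with $\Psi(X)=\sum_m\psi(X^m)$ and $c_t=0$.

A common solution for all $H_t$ is a strong requirement, which is why we allow Eq. 4. The sequence $c_t$ is a corrector in the sense of the perturbed test function method (Kushner & Yin, 2003). We assume moments of all orders only for convenience: the proof of Theorem 1 uses them up to a finite order determined by the growth exponents.

### 3.3 Convergence Analysis

For $T=KM$, define
$$W_T=\sum_{t=1}^T\epsilon_t,\qquad \hat h=\frac1{W_T}\sum_{t=1}^T\epsilon_th(\theta_t),\qquad L_K=\sum_{k=1}^K\epsilon_{kM},\qquad Y_K=\sum_{k=1}^K\epsilon_{kM}^2 .$$

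**Theorem 1.** Under Conditions 1–3, there is a constant $C$ independent of $K$ such that

$$\text{(a)}\quad \big|\mathbb E\hat h-\bar h\big|\le C\Big(\frac1{L_K}+\frac{Y_K}{L_K}\Big),\qquad\qquad \text{(b)}\quad \mathbb E(\hat h-\bar h)^2\le C\Big(\frac1{L_K}+\frac{Y_K^2}{L_K^2}\Big).$$

Part (a) is the bias bound of Şimşekli et al. (2016). Their MSE bound contains the additional nonnegative gradient-noise term $\sum_k\epsilon_{kM}^2\mathbb E\|\Delta V_{k^\star}\|^2/L_K^2$, so it follows from (b).

*Proof.* **One iteration.** We first show that
$$\mathbb E_{t-1}\Psi(X_t)-\Psi(X_{t-1})=\epsilon_t\,\mathcal L_t\Psi(X_{t-1})+\mathcal O(\epsilon_t^2). \tag{5}$$
Let $\psi$ be $\Psi$ as a function of block $[t]$, with the other blocks held at their values in $X_{t-1}$. Drop the index $t$, and put $x=\theta_{t-M}$ and $b=-\epsilon Hg$. Then $b=\mathcal O(\epsilon)$ and $\eta=\mathcal O(\sqrt\epsilon)$.

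All points used below lie in the triangle with vertices $x$ and $x+b\pm\eta$. The last two vertices both have the law of $\theta_t$. By Eq. 3, $\mathcal V$ is therefore $\mathcal O(1)$ uniformly on the triangle, and so is every derivative that we use.

Let $\varphi\in C^2_{\mathcal V}$ be known at time $t-1$. Since $\mathbb E_{t-1}\eta=0$, the first-order Taylor formula gives, uniformly in $r\in[0,1]$,
$$\mathbb E_{t-1}\varphi(x+b+r\eta)=\varphi(x)+\mathcal O(\epsilon). \tag{6}$$
This applies to $q=H:\nabla^2\psi$, because $q=\mathcal L_H\psi+\nabla U^\top H\nabla\psi\in C^2_{\mathcal V}$.

Given the past and $\Omega_t$, the vector $\eta$ is $\mathcal N(0,2\epsilon H)$. Integration by parts thus gives $\mathbb E[\eta^\top F(\eta)]=2\epsilon\,\mathbb E[H:\nabla F(\eta)]$ under this conditional law. Hence
$$
\begin{aligned}
\mathbb E_{t-1}\big[\psi(x+b+\eta)-\psi(x+b)\big]
&=\int_0^1\mathbb E_{t-1}\big[\eta^\top\nabla\psi(x+b+r\eta)\big]\,dr\\
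&=\int_0^1 2\epsilon r\;\mathbb E_{t-1}\,q(x+b+r\eta)\,dr=\epsilon\,q(x)+\mathcal O(\epsilon^2).
\end{aligned}
$$
Since $\mathbb E_{t-1}g=\nabla U(x)$, the Taylor formula also gives
$$\mathbb E_{t-1}\psi(x+b)-\psi(x)=-\epsilon\,\nabla U(x)^\top H\nabla\psi(x)+\mathcal O(\epsilon^2).$$
Adding the last two displays proves Eq. 5.

**Summation.** Put
$$d_t=\Psi(X_t)-\Psi(X_{t-1})+\epsilon_t(c_t-c_{t-1}),\qquad m_t=d_t-\mathbb E_{t-1}d_t.$$
By the mean value theorem, $d_t$ and $m_t$ are $\mathcal O(\sqrt{\epsilon_t})$. By Eqs. 4 and 5, $\mathbb E_{t-1}d_t=\epsilon_tf(\theta_{t-M})+\mathcal O(\epsilon_t^2)$. With $a_t=c_t+\sum_{j=0}^{M-1}f(\theta_{t-j})=\mathcal O(1)$, this reads
$$\epsilon_tf(\theta_t)=\big[\Psi(X_t)-\Psi(X_{t-1})\big]+\epsilon_t(a_t-a_{t-1})-m_t+\mathcal O(\epsilon_t^2).$$
Sum over $2M<t\le T$. The bracket telescopes to $\mathcal O(1)$. The next term also sums to $\mathcal O(1)$, by summation by parts and $\sum_t|\epsilon_t-\epsilon_{t+1}|\le\epsilon_1$. Monotonicity further gives $\sum_{2M<t\le T}\epsilon_t^2\le MY_K$ and $W_T\ge ML_K$. The first $2M$ samples contribute $\mathcal O(1)$, so
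$$W_T(\hat h-\bar h)=-\sum_{2M<t\le T}m_t+\mathcal O(1+Y_K). \tag{7}$$
The $m_t$ are martingale differences. Their sum has mean zero and second moment $\sum\mathbb Em_t^2\le CW_T$. Taking the mean of Eq. 7 proves (a). Taking its mean square gives
$$\mathbb E(\hat h-\bar h)^2\le C\Big(\frac1{L_K}+\frac{1+Y_K^2}{L_K^2}\Big),$$
which proves (b), since $L_K\ge\epsilon_M$. ∎

In particular, $\hat h$ is asymptotically unbiased and consistent under Conditions 1–3 whenever $L_K\to\infty$ and $Y_K/L_K\to0$.

## 4. Examples

We now verify Condition 3 in two settings where a common solution of $\mathcal L_{H_t}\psi=f$ need not exist.

### 4.1 Linear Gaussian Model

Suppose that every $\tilde U_\Omega$ is quadratic with a positive definite Hessian $A_\Omega$. This covers the first experiment of Şimşekli et al. (2016). Take $\mathcal V(\theta)=1+|\theta|$.

**Proposition 2.** In this model, Conditions 1–3 hold for all $D$, $M$, $\gamma$ and $\lambda$, provided that $\epsilon_t\downarrow0$ and $h\in C^4_{\mathcal V}$.

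*Proof.* Appendix A gives Condition 2 and uniform spectral bounds on the L-BFGS matrices. Let $u_\tau$ be the line spanned by $s_\tau$, and put $\xi_t=(u_\tau,\Omega_\tau)_{\tau=t-M+2}^t$. Since $y_\tau=(A_{\Omega_\tau}+\lambda I)s_\tau$, we have $H_{t+1}=\mathsf H(\xi_t)$ for a fixed function $\mathsf H$.

Let $Q$ be the kernel that discards the oldest pair of $\xi$ and appends the line of an $\mathcal N(0,\mathsf H(\xi))$ vector together with a fresh subsample. The density of that line is uniformly bounded below, so $Q^{M-1}(\xi,\cdot)$ dominates a fixed nonzero measure. Thus $Q^{M-1}$ strictly contracts oscillations (Doeblin's argument), and $Q^j\mathsf H$ converges uniformly and geometrically to a constant positive definite matrix $\bar H$. The bounded functions $\chi_j=\sum_{i\ge0}(Q^{j+iM}\mathsf H-\bar H)$ satisfy
$$Q\chi_j=\chi_{j+1},\qquad \chi_0-\chi_M=\mathsf H-\bar H.$$

Let $A=\nabla^2U$ and let $\theta^*$ minimize $U$. The semigroup of $\mathcal L_{\bar H}$ is
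$$P_rf(\theta)=\mathbb Ef\big(\theta^*+e^{-r\bar HA}(\theta-\theta^*)+\zeta_r\big),$$
where $\zeta_r$ is centered Gaussian with bounded covariance. The eigenvalues of $\bar HA$ are positive, so the derivatives of $P_rf$ of orders 1 to 4 decay exponentially in $r$, with polynomial growth in $\theta$. So does $P_rf$ itself, because its $\pi$-mean is zero. Therefore $\psi=-\int_0^\infty P_rf\,dr$ lies in $C^4_{\mathcal V}$ and solves $\mathcal L_{\bar H}\psi=f$.

Take $\Psi(X)=\sum_m\psi(X^m)$ and $G=\nabla^2\psi-\nabla U\nabla\psi^\top$. Then $\rho_t=(H_t-\bar H):G(\theta_{t-M})$. Define
$$c_t=\sum_{j=0}^{M-1}\chi_j(\xi_t):G(\theta_{t+1+j-M}).$$
Given the past and $\Omega_t$, each entry of $\chi_j(\xi_t)$ has the form $k(w+z_t)$, where $k$ is bounded and even and $w=-\sqrt{\epsilon_t/2}\,S_t^\top g_t$. The Gaussian convolution $w\mapsto\mathbb Ek(w+z)$ is even, has bounded second derivatives, and has gradient $\mathbb E[k(w+z)z]$. Consequently,
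$$\mathbb E_{t-1}\chi_j(\xi_t)=\chi_{j+1}(\xi_{t-1})+\mathcal O(\epsilon_t),\qquad \mathbb E_{t-1}[\chi_j(\xi_t)\otimes\eta_t]=\mathcal O(\epsilon_t).$$
Combining these with $G(\theta_t)=G(\theta_{t-M})+\nabla G(\theta_{t-M})\eta_t+\mathcal O(\epsilon_t)$, we obtain
$$c_{t-1}-\mathbb E_{t-1}c_t=(\chi_0-\chi_M)(\xi_{t-1}):G(\theta_{t-M})+\mathcal O(\epsilon_t)=\rho_t+\mathcal O(\epsilon_t).\qquad∎$$

### 4.2 Smooth Preconditioners

Suppose that, for each value of $(\Omega_{t-M+1},\dots,\Omega_{t-1})$, the matrix $H_t$ is a fixed $C^2_{\mathcal V}$ function of the samples $\theta_\tau$ with $t-2M<\tau<t$ and $\tau\ne t-M$. For $[t]=m$, define $\bar H_m(X)$ by replacing each $\theta_\tau$ with $X^{[\tau]}$ and averaging over the subsamples. Let $\mathcal L^{(m)}$ be $\mathcal L_{\bar H_m(X)}$ acting on block $m$.

Since $\bar H_m$ does not involve $X^m$, the generator $\sum_m\mathcal L^{(m)}$ is symmetric with respect to $\pi^{\otimes M}$. This is the principle behind ensemble preconditioning (Zhang & Sutton, 2011; Matthews et al., 2016).

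**Proposition 3.** Under Conditions 1 and 2, any $\Psi\in C^4_{\mathcal V}$ solving $\sum_m\mathcal L^{(m)}\Psi(X)=\sum_mf(X^m)$ satisfies Condition 3.

*Proof.* The functions $r_m(X)=\mathcal L^{(m)}\Psi(X)-f(X^m)$ lie in $C^2_{\mathcal V}$ and sum to zero. For fixed subsamples, $\rho_{t+M}$ is a $C^2_{\mathcal V}$ function of $\theta_{t-M+1},\dots,\theta_{t+M-1}$. Expand it to first order in the variables $\theta_\tau$, $t<\tau<t+M$, about $\theta_{\tau-M}$. The coefficients depend only on $X_t$ and the subsamples, so the terms containing $\eta_\tau$ have conditional mean zero. Hence $\mathbb E_t\rho_{t+M}=r_{[t]}(X_t)+\mathcal O(\epsilon_t)$. Put
$$c_t=\sum_{j=1}^M\mathbb E_t\rho_{t+j}-\sum_{m\le[t]}r_m(X_t).$$
Using $\sum_mr_m=0$ when $[t]=1$, we get
$$c_{t-1}-\mathbb E_{t-1}c_t=\rho_t+\sum_{m<[t]}\big(\mathbb E_{t-1}r_m(X_t)-r_m(X_{t-1})\big)+\mathcal O(\epsilon_t).$$
The sum is $\mathcal O(\epsilon_t)$ by Eq. 6. ∎

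For $D=1$, Eq. 2 gives $H_t^{-1}=\lambda+\int_0^1\tilde U''_{\Omega_{t-1}}(\theta_{t-1}-rs_{t-1})\,dr$. Thus $H_t$ has the required smoothness whenever each $\lambda+\tilde U_\Omega''$ lies in $C^2_{\mathcal V}$ and has a positive lower bound. For $D\ge2$, the L-BFGS matrix generally depends on the direction of $s_\tau$ and is discontinuous at $s_\tau=0$. Proposition 1 exploits this dependence.

## 5. Conclusion

Both error bounds for HAMCMC follow from Eq. 7, which writes the weighted error as a martingale plus a remainder of size $1+Y_K$. The Poisson equation hypothesis is a real restriction. In the form of Condition 3 it holds for linear Gaussian models, but it can fail, together with consistency, for a smooth and strongly log-concave posterior.

## Appendix A. Stability in the Examples

Suppose that all Hessians $\nabla^2\tilde U_\Omega$ lie between two fixed positive multiples of $I$, and that $\epsilon_t\to0$. We record two standard estimates.

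First, $y_\tau=A_\tau s_\tau$, where $A_\tau$ ranges over a compact set of positive definite matrices. The matrix $H_t$ is a continuous, positive definite function of the pairs $(s_\tau/|s_\tau|,A_\tau)$. Its spectrum therefore stays in a fixed compact subset of $(0,\infty)$.

Second, $\Phi=1+U-\min U$ is comparable to $1+|\theta|^2$, and $|\nabla U|^2$ is at least a positive multiple of $\Phi-1$. Also $|\nabla\tilde U_\Omega|^2\le C\Phi$, and $\|\nabla^2(\Phi^p)\|\le C\Phi^{p-1}$ for each integer $p\ge1$. For some $\kappa>0$ and all large $t$, the Taylor formula gives
$$\mathbb E_{t-1}\Phi(\theta_t)^p\le(1-2\kappa\epsilon_t+C\epsilon_t^2)\Phi^p+C\epsilon_t\Phi^{p-1}\le(1-\kappa\epsilon_t)\Phi^p+C'\epsilon_t,$$
with $\Phi$ on the right evaluated at $\theta_{t-M}$. Each of the finitely many earlier iterates has finite moments. By induction $\theta_t=\mathcal O(1)$, and hence $g_t=\mathcal O(1)$. In Proposition 1, these bounds are uniform in $\delta\in[0,\frac12]$.

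## Appendix B. Proof of Proposition 1

Appendix A gives the moment bounds, and $\mathcal L_{H_t}\psi_t=\partial_1U$ by substitution. It remains to compute the bias.

**Step 1: one L-BFGS update.** Represent a line by a unit vector $u$, and let $v$ be $u$ rotated by a right angle. Put $J=uu^\top-vv^\top$ and $J'=uv^\top+vu^\top$. Let $B=B(x',u)$ be the result of applying Eq. 2 to $4I$ with the pair $(u,\nabla^2U(x')u)$. Set $\alpha=-u_1^2\sin x_1'$ and $\beta=-u_1v_1\sin x_1'$. In the basis $(u,v)$, up to uniform errors $O(\delta^2)$,
$$B=\begin{pmatrix}1&0\\0&4\end{pmatrix}-\delta\begin{pmatrix}\alpha&4\beta\\4\beta&0\end{pmatrix},\qquad B^{1/2}=\begin{pmatrix}1&0\\0&2\end{pmatrix}-\delta\begin{pmatrix}\alpha/2&4\beta/3\\4\beta/3&0\end{pmatrix}.$$
Let $w$ be the line of an $\mathcal N(0,B)$ vector. Then $\mathbb Eww^\top=B^{1/2}/\operatorname{tr}B^{1/2}$. To see this, diagonalize $B$ and use $\mathbb E(1+k^2Z^2)^{-1}=(1+k)^{-1}$ for $k>0$ and $Z$ standard Cauchy. It follows that
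$$B=\tfrac52I-\tfrac32J+\delta B_1+O(\delta^2),\qquad \mathbb EJ(w)=-\tfrac13J+\delta R+O(\delta^2), \tag{8}$$
where $B_1$ and $R=-\frac29(\alpha J+4\beta J')$ are bounded continuous functions of $(x',u)$.

**Step 2: limiting averages.** Let $u_t$ be the line of $s_t$. Along any sequence $T\to\infty$, the measures
$$W_T^{-1}\sum_{4<t\le T}\epsilon_t\,\mathrm{Law}(\theta_{t-1},\theta_t,u_t)$$
have a subsequence that converges, with all moments, to a probability measure $\mu_\delta$. Write $\langle\cdot\rangle$ for integration of $(x,x',u)$ against $\mu_\delta$. The corresponding limit of the bias is $\langle h(x')\rangle$. We claim:

1. The measure $\mu_\delta$ is invariant under the random map $(x,x',u)\mapsto(x',x,w)$. In particular, $x$ and $x'$ are exchangeable.
2. We have $\langle\mathcal L_B\Psi\rangle=0$ for every polynomial with $\Psi(x,x')=\Psi(x',x)$, where $\mathcal L_B$ acts on $x$.

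Indeed, $H_{t+1}=B(\theta_t,u_t)+\mathcal O(\sqrt{\epsilon_t})$ and $\theta_{t+1}=\theta_{t-1}+\mathcal O(\sqrt{\epsilon_t})$. The conditional law of $s_{t+1}/\sqrt{2\epsilon_{t+1}}$ is within $\mathcal O(\sqrt{\epsilon_t})$ of $\mathcal N(0,B(\theta_t,u_t))$ in total variation. Shifting $t$ by one changes the weighted average of a bounded sequence by $O(1/W_T)$. Testing against bounded Lipschitz functions proves Claim 1.

For Claim 2, note that the proof of Eq. 5 used the regularity of $\Psi$ but not Eq. 4. Take expectations in Eq. 5, sum over $t$ and divide by $W_T$. The telescoping terms and the remainders vanish in the limit.

**Step 3: the limit $\delta\to0$.** The measures $\mu_\delta$ have uniformly bounded moments, and any limit point $\mu_0$ satisfies both claims with $\delta=0$. In that case the kernel $u\mapsto w$ ignores the positions, commutes with rotations and has a density bounded below. Its iterates therefore converge to the uniform law. Iterating Claim 1 an even number of times shows that, under $\mu_0$, the line $u$ is uniform and independent of $(x,x')$.

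We may thus replace $B$ by $\frac52I$ in Claim 2 for $\mu_0$. Let $P$ be a product of Hermite polynomials in the four coordinates, of total degree $n\ge1$. Taking $\Psi=P(x,x')+P(x',x)$ and using exchangeability gives $n\int P\,d\mu_0=0$. So $(x,x')$ has standard Gaussian moments, and hence is standard Gaussian. This identifies $\mu_0$, and $\mu_\delta\to\mu_0$ however the $\mu_\delta$ are chosen.

**Step 4: the first-order bias.** Put
$$p=\langle J\nabla U(x)\rangle,\qquad p'=\langle J\nabla U(x')\rangle,\qquad \ell=\int Rx'\,d\mu_0.$$
Under $\mu_0$, the vector $x$ is centered and independent of $(x',u)$. Hence $\langle R\nabla U(x)\rangle$ and $\langle B_1\nabla U(x)\rangle$ tend to zero. Claim 1 and Eq. 8 give
$$p=-\tfrac13p'+\delta\ell+o(\delta),\qquad p'=-\tfrac13p+o(\delta),$$
so $p=\frac98\delta\ell+o(\delta)$. Claim 2 with $\Psi=x_i+x_i'$ gives $\langle B\nabla U(x)\rangle=0$. By Eq. 8,
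$$\langle\nabla U(x)\rangle=\tfrac35p+o(\delta)=\tfrac{27}{40}\delta\ell+o(\delta).$$
Finally, for $u=(\cos\phi,\sin\phi)$,
$$R_{11}=\tfrac29\big(\cos^2\phi\cos2\phi+2\sin^22\phi\big)\sin x_1',$$
whose mean over $\phi$ is $\frac5{18}\sin x_1'$. Since $R$ does not involve $x_2'$, we get $\ell_1=\frac5{18}\mathbb E[Z\sin Z]=\frac5{18}e^{-1/2}$, with $Z$ standard normal. Therefore
$$\langle h(x')\rangle=\langle h(x)\rangle=\tfrac3{16}e^{-1/2}\delta+o(\delta).\qquad∎$$
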